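# Freezing Players: A Short Proof of Convergence for Independent Lazy Better-Response Dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the theorem of Penna and Viennot on the *convergence time* of independent better-response dynamics in local interaction potential games. Consider $n$ players, non-negative integer edge potentials, and weighted maximum degree $\Delta_P$. We show that if no activation probability exceeds $1/(2\Delta_P)$, then *freezing* a player never lowers the expected potential after a step. We can thus freeze all players but one and use the classical sequential argument. If all probabilities are also at least $p/\Delta_P$, this gives an expected convergence time of at most $n\Delta_P^2/(2p)$, which slightly strengthens the original theorem. We also give short proofs of the accompanying upper and lower bounds for symmetric coordination games.

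## 1 Introduction

When selfish players in a finite *potential game* improve their strategies one at a time, they reach a (pure Nash) *equilibrium* for a very simple reason: each move lowers the potential, and the potential cannot go down forever. In a distributed environment, however, nobody makes the players take turns. Two neighbors may move together, and each of them may spoil the move of the other.

Penna and Viennot [9] showed that *laziness* is enough to deal with this problem. In their dynamics, every player becomes active independently with some small probability, and all active players better-respond simultaneously. Their main theorem [9, Theorem 6] concerns $n$ players on a network whose edges carry two-player potential games with non-negative integer potentials. It says that, for $p,q\in(0,1/2)$, activation probabilities in $[p/\Delta_P,\,q/\Delta_P]$ give an expected convergence time of

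$$O\!\left(\frac{n\Delta_P^2}{p(1-2q)}\right),$$

where $\Delta_P$ is a weighted maximum degree (see Section 2).

In this work we show that the theorem can be proved without computing the joint effect of the simultaneous moves. One player already makes all the progress that is needed, and it suffices to check that, on average, the others do no harm.

### 1.1 Our Contribution

Our proof rests on a *monotonicity* property: if all probabilities are at most $1/(2\Delta_P)$, then allowing one more player to move cannot increase the expected potential (Lemma 2). Indeed, a better response beats the current strategy by at least $1$, while lazy neighbors shift the expected cost of each of the two strategies by at most $1/2$. This gives the theorem above with the explicit bound $n\Delta_P^2/(2p)$ (Theorem 1). The factor $1/(1-2q)$ disappears, the value $q=1/2$ is allowed, and some instances attain the bound exactly.

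The proof in [9], which is the only earlier one that we know, proceeds edge by edge. It classifies the edges by their number of unstable endpoints, expands the expected change of potential over the joint moves of the endpoints, extracts and bounds a second-order term, and regroups the result by nodes. Monotonicity replaces this whole computation with the check of a sign. We also replace the optional stopping argument of [9] with a telescoping sum, but that simplification is standard and is not ours.

Three further results follow with little extra work:

- The same proof applies to *every* finite exact potential game with integer payoffs, once $\Delta_P$ is replaced by a bound on the total influence of the other players on a payoff (Theorem 2). An extension to general potential games is asked for in [9, Section 6].
- The three upper bounds of [9] for symmetric coordination games follow by choosing the order in which players are unfrozen (Theorem 3).
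- A separate coupling argument proves the lower bound of [9] for symmetric coordination on $K_{n,n}$, started from a balanced configuration with a common activation probability $p$. It raises the exponent from order $p^3n$ to order $p^2n$ (Theorem 4).

### 1.2 Related Work

Potential games are due to Monderer and Shapley [8], and the local interaction class is studied in [2]. The model, the parameter $\Delta_P$, and the lower bound instance used here are all taken from [9]. Hoefer and Suri [5] had earlier proved polynomial convergence of a concurrent protocol for symmetric $2\times2$ games on networks.

The technique closest to ours is that of Ackermann, Berenbrink, Fischer and Hoefer [1, Lemmas 1 and 2] for imitation dynamics in congestion games. They split the change of potential into a "virtual gain" and error terms, sort the migrating players by migration probability, and show that the errors cancel at most half of the virtual gain. The idea of examining simultaneous moves one after the other is thus already in [1], and so is the sorted order that we use in Section 4. Our main proof differs in that it compares the step with the move of a single player, so that there are no error terms to add up over the players.

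Two other ingredients have precedents. Babichenko and Tamuz [3, Lemma 5.8], who study sequential dynamics, use the fact that an integer improvement survives weakly under a small perturbation. In their case the perturbation is a reweighting of the potential. Also, our Lemma 2 can be read as saying that a lazy step is a sequence of weak improvements in *mixed* strategies, for which the expected potential is again a potential [8].

Finally, Lemma 1 is the additive drift theorem [4], with the elementary proof presented in [7, Theorem 1]. We include it for completeness. The only result that we use without proof is Hoeffding's inequality, and only for the lower bound.

## 2 Model (Local Interaction Potential Games)

The players are the $n$ nodes of a graph $G$ with node set $V$, and $N(u)$ is the set of neighbors of $u$. Each player has finitely many strategies, and a *configuration* $c$ specifies a strategy $c_u$ for every $u$.

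**Potential and Costs.** As in [9, Section 5], each edge $uv$ has a potential $P_{uv}$ with non-negative integer values, whose maximum is denoted by $\Delta_{P_{uv}}$. The global potential and the weighted maximum degree are

$$P(c)=\sum_{uv\in E(G)}P_{uv}(c_u,c_v),\qquad \Delta_P=\max_u\sum_{v\in N(u)}\Delta_{P_{uv}} .$$

Thus $0\le P\le n\Delta_P/2$. We assume $\Delta_P>0$, since otherwise nobody ever moves. The *cost* of strategy $s$ for player $u$ in configuration $c$ is

$$COST_u(s,c)=\sum_{v\in N(u)}P_{uv}(s,c_v).$$

When $u$ alone switches from $c_u$ to $s$, her payoff increases and $P$ decreases by the same amount, namely $COST_u(c_u,c)-COST_u(s,c)$. Strategy $s$ is a *better response* if this amount is positive. By integrality, this means that

$$COST_u(c_u,c)-COST_u(s,c)\ge 1. \tag{1}$$

A player is *unstable* if she has a better response, and $c$ is an *equilibrium* if no player is unstable.

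**Independent Better-Response Dynamics.** We write $c^t$ for the configuration at time $t$.

**Definition 1.** At step $t$, every player $u$ has a probability $p_u^t$, and every unstable player $u$ has a better response $b_u^t$ to $c^t$. These may be chosen in any way, using the past and additional randomness. Given these choices and the past, the players become *active* independently with probabilities $p_u^t$. Each active unstable player $u$ switches to $b_u^t$, and the other players keep their strategies.

The *convergence time* $T$ is the first $t$ for which $c^t$ is an equilibrium. We let $M_0=E[P(c^0)]$.

**Generic Upper Bound.** Following [9], we call the dynamics *$\delta$-improving* if every step that starts outside an equilibrium lowers the potential by at least $\delta>0$ in conditional expectation.

**Lemma 1.** *All $\delta$-improving dynamics satisfy $E[T]\le M_0/\delta$.*

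*Proof.* Nobody moves from time $T$ on, so $\delta\Pr[T>t]\le E[P(c^t)]-E[P(c^{t+1})]$. Sum over $t\ge0$. The left side gives $\delta E[T]$, and the partial sums of the right side are at most $M_0$ because $P\ge0$. ∎

## 3 General Local Interaction Potential Games

In this section we prove the main theorem of [9] in the following stronger form.

**Theorem 1.** *Fix $p\in(0,1/2]$, and consider a local interaction potential game with non-negative integer edge potentials. If $p_u^t\in\left[\frac{p}{\Delta_P},\frac{1}{2\Delta_P}\right]$ for all $u$ and $t$, then*

$$E[T]\le\frac{\Delta_PM_0}{p}\le\frac{n\Delta_P^2}{2p}.$$

Fix a step, condition on everything that precedes its activations, and drop the index $t$. For a set $S$ of players, let $X^S$ be the random outcome of the step when the players outside $S$ are *frozen*, that is, they keep their strategies even if they are active. Let

$$f(S)=E[P(X^S)].$$

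Then $f(\emptyset)=P(c)$, and $f(V)$ is the expected potential after the actual step. Theorem 1 is a consequence of the following lemma.

**Lemma 2 (Monotonicity).** *If $p_v\le 1/(2\Delta_P)$ for all $v$, then $f(S\cup\{u\})\le f(S)$ for all $S$ and all $u\notin S$.*

*Proof.* If $u$ is stable, the two sides are equal. Otherwise, unfreezing $u$ makes her switch from $c_u$ to $b_u$ with probability $p_u$, independently of $X^S$. Hence

$$f(S)-f(S\cup\{u\})=p_u\Big(E[COST_u(c_u,X^S)]-E[COST_u(b_u,X^S)]\Big). \tag{2}$$

A neighbor $v$ who moves changes the cost of any strategy $s$ of $u$ by at most $\Delta_{P_{uv}}$. Therefore

$$\Big|E[COST_u(s,X^S)]-COST_u(s,c)\Big|\le\sum_{v\in S\cap N(u)}p_v\Delta_{P_{uv}}\le\frac12. \tag{3}$$

By (1), the parenthesis in (2) is thus at least $1-\frac12-\frac12=0$. ∎

*Proof (of Theorem 1).* If $c$ is not an equilibrium, pick an unstable player $u$ and unfreeze the other players one by one. Lemma 2 and (1) give

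$$f(V)\le f(\{u\})\le P(c)-p_u\le P(c)-p/\Delta_P .$$

So the dynamics are $(p/\Delta_P)$-improving. We conclude by Lemma 1 and $M_0\le n\Delta_P/2$. ∎

**Tightness of the Result.** Take a single edge $uv$, where $v$ has only one strategy, $u$ has strategies $0,\dots,K$, and the potential is $c_u$. Let $u$ start at $K$, be active with probability $p/K$, and always respond by decreasing her strategy by one. Then $E[T]=K^2/p=n\Delta_P^2/(2p)$, so both inequalities of Theorem 1 are equalities.

The constant $1/2$ cannot be raised with the same conclusion. Take two adjacent players with two colors each, and let the potential be $1$ if they disagree and $0$ otherwise. If they initially disagree and are active with probability $p\in(1/2,1)$, then $E[T]=\frac{1}{2p(1-p)}>\frac1p=\frac{\Delta_PM_0}{p}$.

### 3.1 Beyond Local Interactions

The proof makes little use of the decomposition of $P$ into edges. Consider any finite *exact potential game*: whenever a single player $u$ changes strategy, her payoff $PAY_u$ increases by exactly the decrease of a global function $P$. We normalize $P$ so that $\min P=0$. For $v\neq u$, let $w_{uv}$ be the largest absolute change of $PAY_u$ that can result from changing only the strategy of $v$.

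**Theorem 2.** *Consider a finite exact potential game with integer payoffs, and let $D\ge1$ satisfy $\sum_{v\ne u}w_{uv}\le D$ for all $u$. Fix $p\in(0,1/2]$. If $p_u^t\in\left[\frac pD,\frac1{2D}\right]$ for all $u$ and $t$, then $E[T]\le DM_0/p$.*

*Proof.* Let $COST_u(s,c)$ be minus the payoff of $u$ when she plays $s$ and the others play as in $c$. Then (1) and (2) still hold. Changing the strategies of the other players one at a time shows that the left side of (3) is at most $\sum_{v\in S}p_vw_{uv}\le1/2$. The rest is unchanged, with $D$ in place of $\Delta_P$. ∎

**Corollary 1.** *Consider a finite exact potential game with payoffs in $\{0,\dots,K\}$, in which each payoff depends on at most $\Delta$ other players ($K,\Delta\ge1$). Fix $p\in(0,1/2]$. If all activation probabilities lie in $\left[\frac{p}{K\Delta},\frac1{2K\Delta}\right]$, then $E[T]\le nK^2\Delta/p$.*

*Proof.* Take $D=K\Delta$. Any two configurations are linked by at most $n$ unilateral changes, each of which alters $P$ by at most $K$. Hence $M_0\le nK$. ∎

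## 4 Networks With Symmetric Coordination Games

We now let every player choose a color, $B$ or $W$. An edge has potential $1$ if it is *conflicting* (its endpoints have different colors) and $0$ otherwise. We assume that no node is isolated, and we use the following notation:

- $\delta_u$ is the degree of $u$, $\Delta_u$ is the largest degree of a neighbor of $u$, and $\Delta$ is the maximum degree.
- $d_u^t$ is the number of unstable neighbors of $u$ whose color differs from hers at time $t$.
- $m_0$ is the initial number of conflicting edges.

The three parts below imply Theorems 2, 3 and 4 of [9], respectively.

**Theorem 3.** *Consider a symmetric coordination game and fix $p,q>0$. Each condition on $p_u^t$ below is required for all $u$ and $t$.*

*(a) If $q<1$ and $p_u^t\in\left[\frac p\Delta,\frac q{\Delta_u}\right]$, then $E[T]\le\frac{\Delta m_0}{p(1-q)}$.*

*(b) If $q<\frac12$ and $p_u^t\in\left[\frac p{d_u^t+1},\frac q{d_u^t+1}\right]$, then $E[T]\le\frac{m_0}{p(1-2q)}$.*

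*(c) If $p_u^t\in\left[\frac p{\delta_u},\frac1{2\delta_u}\right]$, then $E[T]\le\frac{\Delta m_0}{p}$.*

*Proof.* Fix a step as in Section 3, with a nonempty set $U$ of unstable players. By Lemma 1, it suffices to bound the expected decrease $f(\emptyset)-f(U)$ from below.

For $u\in U$, let $C(u)$ be the set of her $d_u$ unstable neighbors of the other color. The advantage of $b_u$ over $c_u$ falls by $2$ when a member of $C(u)$ switches, and it grows when any other neighbor switches. Identity (2), which holds for arbitrary probabilities, thus gives for $u\in U\setminus S$

$$f(S)-f(S\cup\{u\})\ge p_u\Big(1-2\sum_{v\in S\cap C(u)}p_v\Big). \tag{4}$$

We unfreeze the players of $U$ one by one and add up these inequalities.

(a) Average over an arbitrary order and its reverse. Each $v\in C(u)$ precedes $u$ in exactly one of the two, and $p_v\le q/\Delta_v\le q/\delta_u$. The decrease is therefore at least $\sum_{u\in U}p_u(1-q)\ge p(1-q)/\Delta$.

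(b) Sort $U$ by non-decreasing probability. The sum in (4) is then at most $d_up_u\le q$. Since $d_u+1\le|U|$ for $u\in U$, the decrease is at least $(1-2q)\sum_{u\in U}p_u\ge p(1-2q)$.

(c) Sort $U$ in the same way. The sum in (4) is at most $\delta_up_u\le1/2$, so all contributions are non-negative. The first one is at least $p/\Delta$. ∎

*Remark.* The calculation in [9, Lemma 3] remains valid for all $q<1$, although their general theorem is stated for $q<1/2$. Our argument covers that range too. In the setting of Section 2, (1), (2) and the first inequality of (3) give (4) with the sum replaced by $\sum_{v\in S\cap N(u)}p_v\Delta_{P_{uv}}$. For probabilities in $[p/\Delta_P,q/\Delta_P]$ with $0<p\le q<1$, averaging as in (a) then yields $E[T]\le\Delta_PM_0/(p(1-q))$.

## 5 An Exponential Lower Bound on the Complete Bipartite Graph

In this section we consider the symmetric coordination game on $K_{n,n}$, with sides $L$ and $R$ of $n$ nodes each. Every node is active with the same probability $p\in(0,1]$. Let $\alpha=1/(2-p)$. As in [9], a configuration is *balanced* if, up to exchanging the colors, the fraction of $W$ nodes in $L$ and the fraction of $B$ nodes in $R$ are both within $p\alpha/3$ of $\alpha$. Balanced configurations exist whenever $n\ge6/p$.

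**Theorem 4.** *From every balanced configuration of $K_{n,n}$, we have $E[T]\ge\frac14e^{p^2n/72}$. In particular, $E[T]=e^{\Omega(n^{1-2\gamma})}$ if $p\ge n^{-\gamma}$ for a fixed $\gamma\in[0,1/2)$.*

This implies Theorem 5 and Corollary 2 of [9], where the bound is $e^{\Omega(n^{1-3\gamma})}$ for $\gamma<1/3$.

*Proof Idea.* As observed in [9], the two sides keep exchanging their majority colors. We impose this oscillation in advance, which makes the nodes independent of each other at all times.

*Proof.* Let the *target* color of $L$ be $B$ at even times and $W$ at odd times, and let $R$ always have the opposite target. In the *forced process*, which uses the same start and the same activations as the dynamics, every active node adopts the current target of its side.

Let $x_t$ be the fraction of a given side that is off target at time $t$ in the forced process. Since targets alternate, a node is on target at time $t+1$ exactly when it was off target and inactive at time $t$. Hence $E[x_{t+1}]=1-(1-p)E[x_t]$. The fixed point of this recurrence is $\alpha$, so $|E[x_t]-\alpha|\le|x_0-\alpha|\le p\alpha/3$. As $\alpha-\frac12=p\alpha/2$, we get

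$$E[x_t]\ge\frac12+\frac{p\alpha}6\ge\frac12+\frac p{12}.$$

Hoeffding's inequality [6] states that the average $x$ of $n$ independent $\{0,1\}$-valued variables satisfies $\Pr[x\le E[x]-a]\le e^{-2na^2}$ for $a>0$. In the forced process the color of a node depends only on its own activations. Therefore $\Pr[x_t\le1/2]\le\eta$, where $\eta=e^{-p^2n/72}$.

Call a time *good* if more than half of each side is off target in the forced process. Time $0$ is good. At a good time, the strict majority color of each side is the target of the other side. So the configuration is not an equilibrium, and the forced step coincides with the better-response step. By induction, $T>t$ whenever times $1,\dots,t$ are all good. A union bound over these times and the two sides gives $\Pr[T>t]\ge1-2\eta t$, and thus

$$E[T]=\sum_{t\ge0}\Pr[T>t]\ge\int_0^{1/(2\eta)}(1-2\eta t)\,dt=\frac1{4\eta}.\qquad∎$$

## 6 Conclusion

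This work derives the convergence theorem of Penna and Viennot from the classical potential argument. With integer edge potentials and activation probabilities at most $1/(2\Delta_P)$, a simultaneous step lowers the expected potential at least as much as the same step with all players but one frozen. The proof only needs a bound on how much the other players can affect a payoff, which is why it extends beyond pairwise interactions.

We do not settle the threshold question raised in [9]. For symmetric coordination on $K_{n,n}$, convergence takes polynomial expected time when $p=1/(2n)$. From balanced configurations it takes time exponential in a power of $n$ when $p=n^{-\gamma}$ with $\gamma<1/2$. It would be interesting to know whether suitable graphs of maximum degree $\Delta$ are slow at $p=\Delta^{-\gamma}$ for every $\gamma<1$.
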